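# AVERAGE PERFORMANCE OF ORTHOGONAL MATCHING PURSUIT USING THE BEST DICTIONARY

Claude

*Autonomous unpublished manuscript*

□ *Fix $1\le K<N$, let $d$ be uniformly distributed in the unit ball of $\mathbb R^N$, and let the tolerance $\tau$ tend to zero. A bound of Malgouyres and Nikolova implies that a dictionary needs at least of the order of $\tau^{-(N-K)/K}$ columns if $K$ of them are to approximate $d$ with probability bounded away from zero. The sparsest approximation attains this order for all $N$ and $K$. We prove that $K$ steps of Orthogonal Matching Pursuit can attain it if and only if $K$ divides $N$. In every other case the algorithm needs a strictly larger power of $1/\tau$, whatever the dictionary. For $N=3$, $K=2$ and columns of unit length, we determine the exponent: it is $3/5$, against $1/2$ for the sparsest approximation.*

**Keywords** Average performance; Best K-term approximation; Convex geometry; Dictionary; Orthogonal Matching Pursuit.

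**AMS Subject Classification** Primary 41A46, 41A25; Secondary 52A20, 94A12.

## 1. INTRODUCTION

### 1.1. The Sparsest Approximation and Its Greedy Substitute

A dictionary is an $N\times M$ real matrix $A$ of rank $N$. The sparsest approximation of $d\in\mathbb R^N$ solves
$$(\mathscr P_d):\qquad \text{minimize }\ell_0(u)\quad\text{subject to }\|Au-d\|\le\tau,$$
where $\ell_0$ counts nonzero entries. The minimum is denoted by $\operatorname{val}(\mathscr P_d)$.

Orthogonal Matching Pursuit (OMP) [11] is a standard substitute. Let $\mathcal A$ be the set of the columns of $A$ and their opposites, called *atoms*. Start from $V_0=\{0\}$ and $r_0=d$. Step $k$ selects an atom $a_k$ maximizing $\langle r_{k-1},a_k\rangle$ and sets
$$V_k=V_{k-1}+\mathbb Ra_k,\qquad r_k=P_{V_k^\perp}d,$$
where $P_V$ is the orthogonal projection onto $V$. We denote by $\operatorname{omp}(d)$ the first $k$ such that $\|r_k\|\le\tau$. Clearly $\operatorname{omp}(d)\ge\operatorname{val}(\mathscr P_d)$.

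### 1.2. Average Performance of a Dictionary

Malgouyres and Nikolova [8] rate a dictionary by the law of $\operatorname{val}(\mathscr P_d)$ for data uniformly distributed in a ball. The data with a $K$-sparse solution form a union of at most $\binom MK$ tubes. For the unit ball, their upper bound gives
$$\mathbb P(\operatorname{val}(\mathscr P_d)\le K)\le c\,M^K\tau^{N-K},\tag{1}$$
with $c$ independent of $A$ and $\tau$. Their article ends by asking for an analysis of OMP in the same framework. We determine when the dictionary size suggested by (1) is enough for OMP.

### 1.3. Earlier Work

Bounds valid for every dictionary and every algorithm also appear in [1, 9]. Mulayoff and Michaeli [9] match the exponent in (1) with block diagonal dictionaries when $K$ divides $N$. Otherwise their construction rounds $N/K$ up. We shall see that this restriction can be removed for $(\mathscr P_d)$, but not for OMP.

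OMP is known to be nearly optimal under coherence or restricted isometry assumptions [2, 13]. These fail when $N$ is fixed and $M\to\infty$. When $N\to\infty$ and $M$ is exponential in $N$, a greedy method is asymptotically optimal [5]. OMP in random dictionaries is examined numerically in [10].

Lower bounds for greedy algorithms such as those of [7, 12] exhibit an unfavorable dictionary. Here the dictionary is chosen to favor the algorithm. To our knowledge, no lower bound with a better exponent than the one given by (1) was available in this setting.

### 1.4. Framework and Notations

The integers $1\le K<N$ are fixed, and
$$n=N-K,\qquad m=\tau^{-n/K}.$$
Except in section 5, $\|\cdot\|$ is the Euclidean norm $|\cdot|$ and $d$ is uniform in its unit ball $B$. Lebesgue measure is $\mathbb L$, and $c$ denotes positive constants. Columns may have arbitrary lengths unless we say otherwise.

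The lower bounds are proved along a sequence of dictionaries with $\tau\to0$, from which we freely extract subsequences. Only powers of $\tau$ matter, so we use the following conventions.

- $X\lesssim Y$, or $X=O(Y)$, means $|X|\le\tau^{-\eta}Y$ with $\eta\to0$ along the sequence. We write $X\approx Y$ if $X\lesssim Y\lesssim X$.
- $X\ll Y$, or $X=o(Y)$, means $|X|\le\tau^{\eta}Y$ for a fixed $\eta>0$.

Along a subsequence, a nonnegative quantity is thus either $\gtrsim1$ or $\ll1$. All estimates are uniform in the atoms and data concerned. For subspaces, $U\subset U'+O(\omega)$ means that every unit vector of $U$ is within $O(\omega)$ of $U'$, and $U=U'+O(\omega)$ means that both inclusions hold.

### 1.5. Our Contribution

- Theorem 1 shows that $cm$ columns suffice for $(\mathscr P_d)$. They also suffice for OMP when $K$ divides $N$.
- Theorem 2 is the main result. If $K$ does not divide $N$, there is $\varepsilon=\varepsilon(N,K)>0$ such that, for small $\tau$ and every dictionary,
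$$M\le\tau^{-n/K-\varepsilon}\quad\Longrightarrow\quad\mathbb P(\operatorname{omp}(d)\le K)\le\tau^\varepsilon .$$
The proof gives no explicit value of $\varepsilon$.
- Corollary 1 extends this dichotomy to arbitrary norms for the data and the tolerance.
- Theorem 3 gives the exact exponent $3/5$ for $N=3$, $K=2$ and unit columns.

## 2. DICTIONARIES ATTAINING THE BOUND

**Theorem 1.** *There is $c=c(N,K)$ such that the following hold for all $\tau\in(0,1)$.*

(i) *Some dictionary with $M\le cm$ gives $\operatorname{val}(\mathscr P_d)\le K$ for all $d\in B$.*

(ii) *If $K$ divides $N$, some dictionary with $M\le cm$ unit columns gives $\operatorname{omp}(d)\le K$ for all $d\in B$.*

The first construction is a multistage quantizer in the spirit of [6]. The second uses the dictionary of [9].

*Proof.* (i) By compactness, there are $c_0\in(0,1)$ and finitely many orthonormal bases such that each unit vector has, in one of them, its first $K$ coordinates of modulus at least $c_0$. Let $h=\lceil(\sqrt n/\tau)^{1/K}\rceil$. In each basis, take the columns
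$$(e_k,z)\in\mathbb R^K\times\mathbb R^n,\qquad 1\le k\le K,\quad z\in h^{-k}\mathbb Z^n,\quad\|z\|_\infty\le2h^{1-k}/c_0.$$
There are at most $ch^n$ of them.

By homogeneity it suffices to treat a unit vector, written $(x,y_0)$ in a suitable basis. Let $z_k\in h^{-k}\mathbb Z^n$ be nearest to $y_{k-1}/x_k$, and put $y_k=y_{k-1}-x_kz_k$. By induction, $(e_k,z_k)$ is a column and $\|y_k\|_\infty\le h^{-k}$. The error of $\sum_kx_k(e_k,z_k)$ is $|y_K|\le\tau$.

(ii) Split $\mathbb R^N$ into $K$ orthogonal blocks of dimension $N/K$. Take a $\sigma$-net of the unit sphere of each block, with $\sigma=\tau/(2\sqrt K)$. This needs at most $c\sigma^{1-N/K}$ columns, and $N/K-1=n/K$.

As long as OMP visits distinct blocks, it leaves a residual of norm at most $\sigma$ in each visited block and does not alter the others. If it returns to a block, all correlations are at most $\sigma$, so each block carries a residual of norm at most $2\sigma$. In both cases $|r_K|\le\tau$. □

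## 3. PRELIMINARIES ON THE CELLS OF THE ALGORITHM

### 3.1. Motivation

To attain (1), each step must divide the volume of the set of possible data by about $m$. If $n/K$ is not an integer, some direction is resolved only partly by one step and must be refined by a later one. That direction turns when the earlier atom changes, whereas the later atoms stay fixed. We will show that the selection rule of OMP cannot accommodate this rotation.

Two elementary tools are proved in Appendix A.1. The second is dependent random choice [4].

**Lemma 1.** *Let $C\subset\mathbb R^N$ be a convex body.*

(i) *If a slab of width $w$ contains a proportion $p$ of $C$, then the width of $C$ across the slab is at most $Nw/p$.*

(ii) *Let $E\subset C$ be measurable, $|t|=1$, $0<\lambda_1<\lambda_2$ and $\lambda_2t\in C-C$. The points $d\in E$ such that $d+\lambda t\notin E$ whenever $\lambda_1\le|\lambda|\le\lambda_2$ fill a proportion at most $(N+1)\lambda_1/\lambda_2$ of $C$.*

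(iii) *The points $d\in C$ with $d+\rho(C-C)\not\subset C$ fill a proportion at most $N(N+1)\rho$ of $C$.*

**Lemma 2.** *Fix an integer $R$. Consider a bipartite graph on $X\times Y$ of density $\gtrsim1$, with $\#X\le\tau^{-c}$. There is $X'\subset X$ with $\#X'\gtrsim\#X$ such that any $R$ elements of $X'$, distinct or not, have $\gtrsim\#Y$ common neighbors.*

### 3.2. Words and Cells

A *word* is a sequence $(a_1,\dots,a_k)$ of linearly independent atoms, called its *letters*. Atoms with the same projection on $V_{l-1}^\perp$ are equivalent at step $l$, so we allow only one fixed representative of each class as $a_l$. The *cell* of level $k$ of a word is
$$C_k=\{d\in B:\ \langle d,P_{V_{l-1}^\perp}(a_l-b)\rangle\ge0\ \text{ for all }b\in\mathcal A,\ l\le k\}.$$
It is convex and contains $0$. We put $D_k=C_k-C_k$.

If two words first differ at step $k$, their *wall* is the unit vector $\nu$ along $P_{V_{k-1}^\perp}(a_k'-a_k)$. The form $\langle\nu,\cdot\rangle$ is nonpositive on $C_k$ and nonnegative on $C'_k$. After removing a null set, each datum therefore has exactly one word of each length $k\le K$, and ties play no role.

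In the rest of section 3 and in section 4.1, we assume that
$$K\nmid N,\qquad M\lesssim m,\qquad\mathbb P(|r_K|\le\tau)\gtrsim1.\tag{H}$$

**Proposition 1.** *There are a set $S\subset\{d\in B:|r_K|\le\tau\}$ with $\mathbb L(S)\gtrsim1$, a number $\rho\approx1$ with $\rho\to0$, and fixed exponents $\eta_{k,l}\in[0,1]$ with the following properties. Call a word of length $K$ good if it is the word of a point of $S$.*

(a) *Good words satisfy $\mathbb L(C_k)\approx m^{-k}$ and $\mathbb L(S\cap C_K)\approx\tau^n$.*

(b) *Each $d\in S$ satisfies $d+\rho D_k\subset C_k$ for all $k$, and $d+\rho(V_K\cap B+\tau B)\subset C_K$.*

(c) *For good words, the John ellipsoid of $D_k$ has semi-axes $\approx\tau^{\eta_{k,l}}$, $1\le l\le N$. The span $L_k$ of the axes with exponent $0$ satisfies $\rho(L_k\cap B)\subset D_k$.*

(d) *$S$ has diameter at most $\rho^4$, and the projectors $P_{V_K}$ of two good words differ by at most $\rho^4$ in norm.*

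(e) *There is a family $\mathcal G$ of $\gtrsim m^K$ good words such that any two of their prefixes of length $k$ have $\gtrsim m^{K-k}$ common continuations into good words.*

The proof is in Appendix A.2. Property (e) persists when $\mathcal G$ is replaced by a subfamily of size $\gtrsim m^K$.

By (a), $\sum_l\eta_{k,l}=kn/K$. For $k\ge1$, let $\omega_k=\tau^\eta$, where $\eta$ is the smallest nonzero exponent at level $k$. Since $n/K$ is not an integer, $\omega_1\gg\tau$. **This is the only use of $K\nmid N$.**

By (b), at least $K$ exponents vanish at level $K$. The other $n$ must then equal $1$, so $\omega_K=\tau$. Put $\omega=\max_k\omega_k$. There is thus an index $2\le j\le K$ such that
$$\tau\le\omega_j\ll\omega_{j-1}=\omega\ll1.\tag{2}$$

For a good word, $D_k$ lies within $O(\omega_k)$ of $L_k$. Setting $T_k=L_{k-1}\cap L_k^\perp$, we deduce from (b) and (c) that
$$V_K\subset L_k+O(\omega_k),\qquad L_k\subset L_{k-1}+O(\omega),\qquad P_{L_{k-1}}=P_{L_k}+P_{T_k}+O(\omega).\tag{3}$$
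Note that $L_0=\mathbb R^N$.

### 3.3. Walls Between Nearby Cells

A point is *regular* if it lies in $S$ and its word is in $\mathcal G$. A point $d$ is *central* for a good word if $\operatorname{dist}(d,V_K)\le\tau$ and $d+\frac\rho2D_k\subset C_k$ for all $k$. Regular points are central for their own words. The next two lemmas are proved in Appendix A.3.

**Lemma 3.** *Let $d,d'$ be central for two words of $\mathcal G$ that first differ at step $k$, with wall $\nu$.*

(i) *We have $|\langle\nu,z\rangle|\le2|d-d'|/\rho$ for $z\in D_k\cup D'_k$. Hence $|P_U\nu|\le2|d-d'|/\rho^2$ when $U$ is the space $V_K$, or a space $L_l$ with $l\ge k$, of either word.*

(ii) *If $|d-d'|\ll1$ and $z=P_{L_k^\perp}(d'-d)$ satisfies $|z|\gg\omega_k$, then*
$$\nu=\pm z/|z|+O(|d-d'|+\omega_k/|z|).$$

**Lemma 4.** *Let $E$ be a measurable set of regular points in a cell $C$ of level less than $k$, and let $\omega\ll\lambda_1\ll\lambda_2\ll1$. Attach a unit vector $t\in T_k$ to each prefix of length $k$. Outside a set of measure $o(\mathbb L(C))$, each $d\in E$ has a **partner** $d'\in E$ such that:*

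- *their words first differ at step $k$;*
- *$\lambda_1\le|d'-d|\le\lambda_2$;*
- *both the wall and $(d'-d)/|d'-d|$ equal $\pm t+o(1)$.*

## 4. A LOWER BOUND FOR EVERY DICTIONARY

### 4.1. Replacing One Atom

To each prefix of length $j-1$, attach a unit vector $t$ along an axis of length $\approx\omega$ of the John ellipsoid of $D_{j-1}$. After shrinking $\mathcal G$ by dyadic pigeonholing, each number $|P_{L_k}t|+\tau$ is $\approx$ a fixed power of $\tau$. Since $t\in L_0$ and $t\perp L_{j-1}$, (3) gives an index $1\le i<j$ such that
$$|P_{L_i}t|\ll1,\qquad|P_{T_i}t|\approx1.\tag{4}$$

We will vary the $i$th atom. Fix a prefix of length $i-1$ having $\gtrsim m^{K-i+1}$ continuations in $\mathcal G$. Write these as $(a,\mathbf b)$, where $a$ is the $i$th letter and $\mathbf b$ is the *tail*, and call $a$ and $\mathbf b$ *adjacent*. Discarding at most half of these words, we may assume that every remaining letter has $\gtrsim m^{K-i}$ tails. A set of remaining letters is *large* if it has $\gtrsim m$ elements.

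By Lemma 2, there is a set $\mathcal B$ of $\gtrsim m^{K-i}$ tails, any $5N$ of which have a large set of common neighbors. Fix a letter $a^*$ adjacent to $\gtrsim m^{K-i}$ of them. Let $E$ be the set of regular points with word $(a^*,\mathbf b)$, $\mathbf b\in\mathcal B$. It fills a proportion $\gtrsim1$ of the cell $C_i(a^*)$.

Write $L(a)$ and $T(a)$ for the spaces of level $i$ of the letter $a$, and put
$$L=L(a^*),\qquad T=T(a^*),\qquad x_a=P_{V_{i-1}^\perp}(a-a^*).$$
For $z\in V_K(a^*,\mathbf b)$, let $\xi_{\mathbf b}(z)$ be the coefficient of $a^*$ in the expansion of $z$ on the word. For $d\in E$ with tail $\mathbf b$, put $\xi_d=\xi_{\mathbf b}(P_{V_K}d)$.

The next three statements are proved in Appendix A.4.

**Lemma 5.** *Let $\mathbf b$ be adjacent to $a^*$ and to $a$. For $z\in V_K(a^*,\mathbf b)$,*
$$z+\xi_{\mathbf b}(z)x_a\in V_K(a,\mathbf b),\qquad|\xi_{\mathbf b}(z)x_a|\le2\rho^4|z|.$$
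*If $d\in E$ has tail $\mathbf b$, then $(a,\mathbf b)$ has a central point within $2\tau$ of $d+\xi_dx_a$.*

Multiplying the dictionary by a positive number does not affect OMP. We use this freedom in the following proposition.

**Proposition 2.** *After such a rescaling, there are a unit vector $y\in L$ and at most $N$ tails of $\mathcal B$, with set of common neighbors $\mathcal A_0$, such that the following hold. Put*
$$Y=L\cap y^\perp,\qquad q_a=y+x_a,\qquad\Phi_az=z+\langle y,z\rangle x_a.$$

(i) *For $a\in\mathcal A_0$, we have $|x_a|\lesssim1$ and $|P_{Y^\perp}q_a|\ge1/2$. Moreover $|\Phi_az|\approx|z|$ on $L$, and*
$$L(a)=\Phi_aL+O(\omega),\qquad\Phi_aL=Y+\mathbb Rq_a .$$

(ii) *Each large subset of $\mathcal A_0$ contains a letter with $\operatorname{dist}(x_a,L(a))\gtrsim1$.*

(iii) *If $\mathbf b\in\mathcal B$ is adjacent to $a^*$, then $\xi_{\mathbf b}(z)=\langle y,z\rangle+O(\omega|z|)$ on $V_K(a^*,\mathbf b)$.*

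Set $\Pi=T\oplus\mathbb Ry$, which has dimension at least $2$ by (4). By (3), $L_{i-1}=Y\oplus\Pi+O(\omega)$. Hence $|P_\Pi q_a|\gtrsim1$ on $\mathcal A_0$.

Given a plane $H\subset\Pi$, let $J$ be the quarter turn of $H$, extended by $0$ on $H^\perp$. For a polynomial $F$ on $\mathbb R^N$, put
$$\partial F(q)=\langle\nabla F(q),Jq\rangle.$$
Approximate identities in $q_a$ can be differentiated in this direction.

**Proposition 3.** *Let $F$ have bounded degree and coefficients $O(1)$. If $F(q_a)=o(1)$ on a large subset of $\mathcal A_0$, then $\partial F(q_a)=o(1)$ on a large subset of that set.*

**Remark 1.** Take a large subset of $\mathcal A_0$ and at most three vectors $z$ with $|P_\Pi z|\gtrsim1$. A random choice gives a plane $H\subset\Pi$ such that $|P_Hz|\gtrsim1$ for these vectors and $|P_Hq_a|\gtrsim1$ for half of the letters. We call such a plane *adapted* to the vectors, and keep only those letters. We will also use the identity
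$$\langle Jz,z'\rangle^2+\langle J^2z,z'\rangle^2=|P_Hz|^2|P_Hz'|^2.\tag{5}$$

The identities to be differentiated come from the walls. Let $d\in E$ have tail $\mathbf b$. For $i<k\le j$, let $W_k$ be the span of its letters $a_l$ with $l<k$, $l\neq i$. Put $P'=P_{W_j^\perp}$ and, for $a$ adjacent to $\mathbf b$,
$$\begin{gathered}g=P'a^*,\qquad g_a=P'a=g+P'x_a,\qquad v=P'P_{V_K}d-\xi_dg,\\ \phi_a=\langle g_a,v\rangle/|g_a|^2,\qquad r_a=v-\phi_ag_a.\end{gathered}\tag{6}$$
Then $r_a$ is the projection of $P_{V_K}d+\xi_dx_a$ onto $V_{j-1}(a,\mathbf b)^\perp$. By Lemma 5, $r_a\in V_K(a,\mathbf b)$ and $|r_a|\le2$.

**Lemma 6.** *Let the words of $d,d'\in E$ first differ at step $k$, where $i<k\le j$, with wall $\nu$. Define $\alpha>0$ and $\beta$, with $\alpha^2+\beta^2=1$, by requiring that $a_k'-a_k$ be a positive multiple of $\alpha\nu+\beta a^*$ modulo $W_k$.*

(i) *For every $a\in\mathcal A_0$ adjacent to both tails,*
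$$\langle r_a,\alpha\nu-\beta x_a\rangle=\langle r_a,\alpha\nu+\beta g\rangle=O(|d-d'|+|\xi_d-\xi_{d'}|+\tau).$$

(ii) *If $d'$ is a partner of $d$ as in Lemma 4, and $E$ fills a proportion $\gtrsim1$ of the cell $C_k$ of $d$, then $\alpha\ge1/2$.*

The proof is in Appendix A.5.

### 4.2. The Main Result

**Theorem 2.** *Let $1\le K<N$, and suppose that $K$ does not divide $N$. There are $\varepsilon,\tau_0>0$, depending only on $N$ and $K$, such that for $\tau<\tau_0$ every dictionary with $M\le\tau^{-(N-K)/K-\varepsilon}$ satisfies*
$$\mathbb P(\operatorname{omp}(d)\le K)\le\tau^\varepsilon.$$

*Proof.* Otherwise some sequence of dictionaries satisfies (H), and all of the above applies. By (2) and (4), we can choose a fixed positive power $\kappa$ of $\tau$ such that
$$\omega\le\kappa,\qquad\omega_j\le\omega\kappa^5,\qquad|P_Lt|\le\kappa.$$

*Step 1: choice of two data.* Let $E'$ consist of the points $d\in E$ with the following properties.

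1. We have $|\xi_d|\gtrsim1$, and $E$ fills a proportion $\gtrsim1$ of each cell $C_k$ of $d$, $i<k\le j$.
2. For each $i<k\le j$ and each vector of an orthonormal basis of $T_k$, the point $d$ has a partner in $E$, with $\lambda_1=\omega\kappa^{-1/4}$ and $\lambda_2=\omega\kappa^{-1/2}$.
3. The cell $C_{j-1}$ of $d$ contains a point $d'=d+\lambda t\in E$ with $\omega\kappa^4\le|\lambda|\le\omega\kappa$ and $|\xi_{d'}-\xi_d|\le2\omega\kappa$.

With suitable thresholds, the first property excludes at most half of $E$, by Lemma 1(i), Proposition 2(iii) and the disjointness of the cells. The second excludes a proportion $o(1)$, by Lemma 4.

For the third, recall that $\xi_d-\langle y,d\rangle=O(\omega)$. Split $E$ into $O(1/\kappa)$ classes on which this number varies by at most $\omega\kappa$. Lemma 1(ii), applied to each class in each cell of level $j-1$, excludes a total proportion $O(\kappa^2)$.

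Thus $E'$ fills a proportion $\gtrsim1$ of some cell of level $j-1$. By Lemma 1(ii), this cell contains two points of $E'$ of the form
$$d,\qquad\tilde d=d+\ell t,\qquad|\ell|\approx\omega.$$
They have the same $P'$, $g$ and $g_a$. We restrict $a$ to the letters of $\mathcal A_0$ adjacent to the tails of $d$, of $\tilde d$, and of their companions from properties 2 and 3. At most $3N+4\le5N$ tails are involved, so this set is large.

Consider the point $d'$ of property 3. Since $|P_{L_j}t|=O(\omega)$ and $|\lambda|\gg\omega_j$, the words of $d$ and $d'$ first differ at step $j$. By Lemmas 3 and 6, their wall satisfies
$$\nu=\pm t+O(\kappa),\qquad|P_{L_j}\nu|\lesssim\omega\kappa,\tag{7}$$
$$\langle r_a,\alpha\nu-\beta x_a\rangle=\langle r_a,\alpha\nu+\beta g\rangle=O(\omega\kappa).\tag{8}$$

*Step 2: $|g|\approx1$, and $\phi_a=o(1)$ on a large set.* By (3) and Proposition 2(iii),
$$P_\Pi z=\xi_{\mathbf b}(z)\,y+O(\omega|z|)\qquad\text{for }z\in V_K(a^*,\mathbf b).\tag{9}$$
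In particular, $W_j$ is orthogonal to $\Pi$ up to $O(\omega)$. Since $\xi_{\mathbf b}(g)=1$, we get $|g|\ge1/2$, and Lemma 5 gives $|g|/2\le|g_a|\le2|g|$.

Put $w=\alpha\nu+\beta y$. By (4) and (7), $|P_\Pi w|\gtrsim1$. Take a plane $H$ adapted to $w$, and define the polynomial maps
$$h(q)=\frac{g+P'(q-y)}{|g|},\qquad X(q)=P'\big(P_{V_K}d+\xi_d(q-y)\big),\qquad Q=|h|^2X-\langle h,X\rangle h.$$
Their coefficients are $O(1)$, and $Q(q_a)=|h(q_a)|^2r_a$. Up to polynomials with coefficients $O(\omega)$, (9) gives
$$P_Hh=P_Hq/|g|,\qquad P_HX=\xi_dP_Hq,\qquad\partial h=Jh,\qquad\partial X=JX,\qquad\partial Q=JQ.\tag{10}$$

By (8), the polynomial $F=\langle Q,w-\beta q\rangle$ is $o(1)$ at the points $q_a$. Since $J$ is skew-symmetric,
$$\partial F=\langle JQ,w\rangle+O(\omega),\qquad\partial^2F=\langle J^2Q,w\rangle+O(\omega).$$
Proposition 3 and (5) yield $P_Hr_a=o(1)$ on a large set.

On the other hand,
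$$r_a=X(q_a)-(\xi_d+\phi_a)g_a,\qquad|\xi_d+\phi_a|\,|g_a|\le|X(q_a)|\le2.$$
By (10), $P_Hr_a=-\phi_aP_Hq_a+O(\omega)$, so $\phi_a=o(1)$. As $|\xi_d|\gtrsim1$, the last inequality gives $|g|\lesssim1$.

Put $U=T+\mathbb Rg$. By (9), $P_\Pi g=y+O(\omega)$. Therefore
$$|P_\Pi z|\approx|z|\qquad\text{for }z\in U.\tag{11}$$

*Step 3: moving the wall into $U$.* Let $\nu_l$ be the walls given by property 2, and let $Z=L\cap L_j^\perp$. By (3), the vectors $P_Z\nu_l$ form an orthonormal basis of $Z$ up to $o(1)$. Lemmas 3(i) and 6 give numbers $|\beta_l|\le2$ such that
$$|P_{L_j}\nu_l|\lesssim\omega\kappa^{-1/2},\qquad\langle r_a,\nu_l+\beta_lg\rangle=O(\omega\kappa^{-1/2}).$$

Since $|P_Z\nu|\le|P_L\nu|\lesssim\kappa$, there are $\mu_l=O(\kappa)$ such that $\nu^*=\nu-\sum_l\mu_l\nu_l$ is orthogonal to $Z$. Combining these relations with (7) and (8), we obtain
$$P_L\nu^*=O(\omega),\qquad\langle r_a,\alpha\nu^*+\beta^*g\rangle=O(\omega\kappa^{1/2}),$$
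where $\beta^*=\beta+O(\kappa)$ does not depend on $a$.

Now $g_a\in V_K(a,\mathbf b)\subset L\oplus T+O(\omega)$, so
$$\langle g_a,\nu^*\rangle=\langle g_a,P_T\nu^*\rangle+O(\omega).$$
Substitute $r_a=v-\phi_ag_a$ and use $\phi_a=o(1)$. This gives
$$\phi_a\langle g_a,u\rangle=\gamma+o(\omega),\tag{12}$$
where
$$u=\alpha P_T\nu^*+\beta^*g\in U,\qquad\gamma=\langle v,\alpha\nu^*+\beta^*g\rangle.$$
Both are independent of $a$, and $|u|\approx1$ by (4), (7) and (11).

Repeat Steps 2 and 3 for $\tilde d$, inside the current large set. On a large set, we then have both (12) and
$$\tilde\phi_a\langle g_a,\tilde u\rangle=\tilde\gamma+o(\omega),\qquad\tilde u\in U,\quad|\tilde u|\approx1.\tag{13}$$

*Step 4: an impossible cubic identity.* Put $e=(\tilde v-v)/\omega$. By (6),
$$\omega e=\ell P't-(\xi_{\tilde d}-\xi_d)g+O(\tau),$$
and $\xi_{\tilde d}-\xi_d=O(\omega)$. Hence $|e|\lesssim1$, while $|P_Te|\gtrsim1$ by (2), (4) and (9). Also,
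$$\tilde\phi_a-\phi_a=\omega\langle g_a,e\rangle/|g_a|^2.$$
Multiply (13) by $\langle g_a,u\rangle$, multiply (12) by $\langle g_a,\tilde u\rangle$, and subtract. With $z=(\tilde\gamma u-\gamma\tilde u)/\omega\in U$, we find
$$\langle g_a,e\rangle\langle g_a,u\rangle\langle g_a,\tilde u\rangle-|g_a|^2\langle g_a,z\rangle=o(1).\tag{14}$$

Recall that $g_a=|g|\,h(q_a)$ and that (10) holds for every plane $H\subset\Pi$. In particular $P_Hg_a=P_Hq_a+O(\omega)$.

Suppose that $|z|\gg1$. Then $\langle g_a,z/|z|\rangle=o(1)$. By (11), there is a plane adapted to $z/|z|$. Two applications of Proposition 3, followed by (5), give $|P_Hg_a|\,|P_Hz|/|z|=o(1)$, which is false. We may therefore assume that $z=O(1)$.

Write the left side of (14) as $\Psi(g_a)$. The polynomial $\Psi$ has coefficients $O(1)$. Take a plane adapted to $e,u,\tilde u$ and apply Proposition 3 six times. By (10), for some letter $a$, the function
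$$f(s)=\Psi(\exp(sJ)g_a)$$
and its first six derivatives are $o(1)$ at $s=0$.

Since $f$ is a trigonometric polynomial of degree at most $3$, all its Fourier coefficients are $o(1)$. Rotation preserves $|g_a|$, so only the first term of (14) contributes to frequency $3$. That coefficient has modulus
$$\tfrac18|P_Hg_a|^3\,|P_He|\,|P_Hu|\,|P_H\tilde u|\gtrsim1.$$
This contradiction proves the theorem. □

## 5. STATISTICAL MEANING OF THE RESULTS

Return to the setting of [8]. The tolerance is measured in any fixed norm $\|\cdot\|$, and $d$ is uniform in the ball of radius $\theta$ of any fixed norm $\delta$. OMP still uses the Euclidean inner product.

**Corollary 1.** *Fix $p\in(0,1]$. Let $M_p$ be the smallest size of a dictionary such that $\mathbb P(\operatorname{omp}(d)\le K)\ge p$. Then*
$$\liminf_{\tau/\theta\to0}\frac{\log M_p}{\log(\theta/\tau)}\ge\frac{N-K}{K},$$
*with equality if and only if $K$ divides $N$. With $\operatorname{val}(\mathscr P_d)$ in place of $\operatorname{omp}(d)$, equality always holds.*

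*Proof.* By homogeneity, take $\theta=1$. The event $\operatorname{omp}(d)\le K$ implies $|r_K|\le c\tau$ and is implied by $|r_K|\le\tau/c$. The law of $d$ has bounded density with respect to the uniform law on a Euclidean ball. The claims now follow from (1) and Theorems 1 and 2. □

## 6. ILLUSTRATION: TWO STEPS IN DIMENSION THREE

For $N=3$ and $K=2$, the sparsest approximation needs of the order of $\tau^{-1/2}$ columns. A block diagonal dictionary, with blocks of dimensions $2$ and $1$, needs of the order of $\tau^{-1}$. The best dictionary for OMP lies strictly between the two.

**Theorem 3.** *Let $N=3$. Let $M(\tau)$ be the smallest size of a dictionary with unit columns such that $\mathbb P(\operatorname{omp}(d)\le2)\ge1/2$. Then*
$$\lim_{\tau\to0}\frac{\log M(\tau)}{\log(1/\tau)}=\frac35.$$

*Proof.* The lower bound is proved in Appendix A.6. For the upper bound, let $\sigma$ be small, and put $\omega=\sigma^{3/5}$ and $\varphi=\sigma^{1/5}$. Write
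$$b(s,\psi)=(\sin s\cos\psi,\ \sin s\sin\psi,\ \cos s),\qquad\psi\in[0,2\pi).$$
Take two families of columns:

- the equatorial columns $b(\pi/2,\psi)$, with $\psi\in\omega\mathbb Z$;
- the polar columns $b(s,\psi)$, with $s\in\sigma\mathbb Z\cap[0,20\omega]$ and $\psi\in\varphi\mathbb Z$.

Their total number is at most $c\sigma^{-3/5}$.

With probability $\sin40^\circ-\sin5^\circ>1/2$, the latitude of $d$ lies between $5^\circ$ and $40^\circ$ in absolute value. The first atom $a$ is then the nearest equatorial one. The residual is parallel to some $b(s_0,\psi_0)$, where $s_0\le12\omega$ and the horizontal direction $\psi_0$ is orthogonal to $a$.

Up to sign, the second atom is the polar column maximizing
$$\cos s\cos s_0+\sin s\sin s_0\cos(\psi-\psi_0).$$
So we may take $\psi$ within $\varphi$ of $\psi_0$, and $s$ is a grid point nearest to $\arctan(\tan s_0\cos(\psi-\psi_0))$. Since $\omega\varphi^2=\sigma$, we have $|s-s_0|\le c\sigma$.

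The projection of this column onto $a^\perp$ makes the angle $\arctan(\tan s\cos(\psi-\psi_0))$ with the vertical. This angle is also within $c\sigma$ of $s_0$. Hence $|r_2|\le c\sigma$, and we take $\sigma=\tau/c$. □

## 7. CONCLUSION AND PERSPECTIVES

In fixed dimension and at high precision, the dictionary size predicted by the bound of [8] is always attained by the sparsest approximation. OMP attains it exactly when $K$ divides $N$. In the other cases, no choice of the directions or lengths of the atoms avoids a loss in the exponent.

Two questions remain open.

- What is the exact exponent for OMP when $K\nmid N$? Theorem 3 settles only the first case, and only for unit columns.
- Does a similar obstruction hold when the projected atoms are renormalized before each selection? The walls then have a different form, and the present proof does not apply.

## APPENDIX

### A.1. Proofs of Lemmas 1 and 2

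*Lemma 1(i).* Let $s$ be the largest measure of a section of $C$ parallel to the slab, and let $w'$ be the width of $C$ across the slab. The body contains a double cone over that section. Hence $sw'/N\le\mathbb L(C)\le sw/p$.

*Lemma 1(ii).* On a line parallel to $t$, an interval of length $\lambda_2$ contains exceptional points of total length at most $\lambda_1$. A chord of length $\ell$ thus contributes at most $\lambda_1(1+\ell/\lambda_2)$. The chord length is a concave function on $P_{t^\perp}C$ with maximum at least $\lambda_2$, so this projection has measure at most $N\mathbb L(C)/\lambda_2$. Integrating over it gives the claim.

*Lemma 1(iii).* Place the centroid at $0$. The classical inclusion $-C\subset NC$ gives $C-C\subset(N+1)C$. So no point of $(1-(N+1)\rho)C$ is exceptional.

*Lemma 2.* Let $p$ be the density. Let $X_0$ be the common neighborhood of $h$ independent uniform elements of $Y$. By convexity, $\mathbb E\,\#X_0\ge p^h\#X$.

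Call an $R$-tuple bad if its common neighborhood has density below $p\,(2(\#X)^R)^{-1/h}$. The expected number of bad tuples in $X_0$ is at most $p^h/2$. Delete one element of each. For some choice of $X_0$, at least $p^h\#X/2$ elements remain. Finally, let $h\to\infty$ slowly enough that $p^h\gtrsim1$. □

### A.2. Proof of Proposition 1

Start with $S=\{d\in B:|r_K|\le\tau\}$. Each word of length $K$ carries a part of $S$ of measure at most $c\tau^n$.

At most $cm^k/\Lambda$ cells of level $k$ have measure above $\Lambda m^{-k}$, and each has $\lesssim m^{K-k}$ continuations. Since $m^K\tau^n=1$, these cells carry a part of $S$ of measure $\lesssim1/\Lambda$. So do the cells of measure below $m^{-k}/\Lambda$. We remove all these points, with $\Lambda\approx1$ large enough that half of $S$ remains.

Next we *prune* $S$: we delete the words carrying less than $\mathbb L(S)/(2(\#\mathcal A)^K)$. This loses at most half of $S$ and gives (a).

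For a remaining word, consider the convex set $C_K\cap\{\operatorname{dist}(\cdot,V_K)\le\tau\}$. After stretching $V_K^\perp$ by $1/\tau$, it lies in $2B$ and has measure $\gtrsim1$. Its difference body therefore contains a ball of radius $\gtrsim1$. Thus $D_K\supset\rho'(V_K\cap B+\tau B)$ with $\rho'\approx1$. Together with Lemma 1(iii), applied to all cells, this gives (b) after removing at most half of $S$.

All semi-axes now lie between $\rho'\tau/\sqrt N$ and $2$. Dyadic pigeonholing makes them independent of the word up to a factor $2$, at a polylogarithmic cost. Passing to a subsequence and decreasing $\rho$ gives (c).

To obtain (d), pigeonhole $d$ and $P_{V_K}$ among $\rho^{-c}\approx1$ classes, and prune again. There remain $\gtrsim m^K$ good words.

Finally, apply Lemma 2 with $R=2$ to $\mathcal A^k\times\mathcal A^{K-k}$, successively for $k=1,\dots,K-1$. Each time, keep the words whose prefix lies in $X'$. This gives (e). □

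### A.3. Proofs of Lemmas 3 and 4

*Lemma 3(i).* The hyperplane $\nu^\perp$ separates $d$ from $d'$, so $|\langle\nu,d\rangle|\le|d-d'|$. For $z\in D_k$, both points $d\pm\rho z/2$ lie on the same side of it. This gives the first bound, and $D'_k$ is treated likewise. The second bound follows from (b) and (c).

*Lemma 3(ii).* Take a common continuation of the two prefixes of length $k$ into good words, and let $V,V'$ be the spans of these words. Then $V'\subset V+\mathbb R\nu$.

Since $\rho(V\cap B)\subset D_k$, part (i) gives $|P_V\nu|\ll1$. A unit vector of $V'$ therefore has bounded components in $V\oplus\mathbb R\nu$. By (3),
$$V'\subset L_k+\mathbb R\nu+O(\omega_k).$$

By (a) and (e), the points of $S$ belonging to such continuations fill a proportion $\gtrsim1$ of $C'_k$. Apply Lemma 1(i) in every direction orthogonal to $L_k+\mathbb R\nu$. All of $C'_k$, and in particular $d'$, lies within $O(\omega_k)$ of this space.

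As $d$ is within $O(\omega_k)$ of $L_k$, the vector $z$ is within $O(\omega_k)$ of the line spanned by $P_{L_k^\perp}\nu$. By (i), $P_{L_k^\perp}\nu=\nu+O(|d-d'|)$, and the claim follows.

*Lemma 4.* Work in each cell of level $k-1$ that meets $E$. Take a net of the unit sphere of $L_{k-1}$ with mesh $(\lambda_1/\lambda_2)^{1/(2N)}$ and $O((\lambda_2/\lambda_1)^{1/2})$ points. Split $E$ according to the net point nearest to $t$, and apply Lemma 1(ii) to each class in that direction.

The exceptional proportion is $O((\lambda_1/\lambda_2)^{1/2})=o(1)$. For every other point, the resulting difference $d'-d$ is at distance $\gg\omega$ from $L_k$. Hence $d'\notin C_k$, and Lemma 3(ii) applies. □

### A.4. Proofs of Lemma 5 and Propositions 2 and 3

*Lemma 5.* Assume $a\ne a^*$, and write $V'=V_K(a,\mathbf b)$. The inclusion holds because $a-a^*-x_a\in V_{i-1}$.

The wall of the two words is parallel to $x_a$. By (d) and Lemma 3(i),
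$$|P_{V'}x_a|\le2\rho^2|x_a|,\qquad|P_Lx_a|\le2\rho^2|x_a|.\tag{15}$$
Moreover $|\xi_{\mathbf b}(z)|\,|P_{V'^\perp}x_a|=|P_{V'^\perp}z|\le\rho^4|z|$. The stated bound follows.

Take $d'\in S$ with word $(a,\mathbf b)$, and put
$$d''=P_{V_K}d+\xi_dx_a+P_{V'^\perp}d'.$$
This point is within $\tau$ of $V'$ and within $2\tau$ of $d+\xi_dx_a$. The difference $d''-d'$ lies in $V'$ and has norm at most $3\rho^4+\tau\le\rho/2$. By (b), $d''$ is the midpoint of $d'$ and a point of $C_K(a,\mathbf b)$. By convexity, it is central.

*Proposition 2.* The cells $C_i(a)$ of a large set of letters fill a proportion $\gtrsim1$ of $C_{i-1}$. Applying Lemma 1(i) in a direction of $T$, we see that
$$L(a)=L+o(1)\ \text{ cannot hold throughout a large set.}\tag{16}$$

By Lemma 1(i) again, $\sup_{d\in E}|\langle f,d\rangle|\gtrsim1$ for every unit $f\in L$. We can thus choose successively $\dim L$ points $d_l\in E$ whose projections on $L$ have determinant $\gtrsim1$ in modulus. Let $\mathcal A_0$ be the set of common neighbors of their tails, and define $y\in L$ by $\langle y,d_l\rangle=\xi_{d_l}$.

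For $a\in\mathcal A_0$, Lemma 5 gives $|y|\,|x_a|\lesssim1$ and places each $\Phi_ad_l$ within $O(\omega)$ of $L(a)$. Hence $\Phi_a(L\cap B)$ lies within $O(\omega)$ of $L(a)$. By (16), $y\ne0$. Rescale the dictionary so that $|y|=1$.

By (15), $|P_{Y^\perp}q_a|\ge1/2$: use the component along $y$ if $|x_a|\le1$, and the component in $L^\perp$ otherwise. Thus $|\Phi_az|\approx|z|$ on $L$. Since $\dim L(a)=\dim L$, this proves (i).

If (ii) failed, both $Y$ and $y=q_a-x_a$ would lie within $o(1)$ of $L(a)$ throughout a large set. This contradicts (16).

For (iii), use (ii) to choose $a\in\mathcal A_0$ adjacent to $\mathbf b$ with $\operatorname{dist}(x_a,L(a))\gtrsim1$. Both $z+\xi_{\mathbf b}(z)x_a$ and $\Phi_az$ are within $O(\omega|z|)$ of $L(a)$. Subtracting them gives (iii).

*Proposition 3.* Let $\sigma=\omega+\max|F(q_a)|\ll1$, the maximum being over the given set. The vector $Jq_a$ lies in $\Pi$ and is orthogonal to $Y$ and to $q_a$. Hence
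$$Jq_a=|Jq_a|\,t_a+O(\omega)$$
for some unit vector $t_a\in T(a)$.

Apply Lemma 4 with $k=i$, $\lambda_1=\sigma^{1/2}$ and $\lambda_2=\sigma^{1/4}$ to the regular points of $C_{i-1}$ whose $i$th letter is in the given set. For a large set of letters $a$, we obtain a point $d$ with letter $a$ and a partner $d'$ whose letter $a'$ is also in the given set. The difference $q_{a'}-q_a$ is parallel to their wall $\nu=\pm t_a+o(1)$.

By Lemma 3(i) and Proposition 2(i),
$$|q_{a'}-q_a|=|\langle\nu,q_{a'}\rangle-\langle\nu,q_a\rangle|\lesssim\lambda_2.$$
By Proposition 2(i) again,
$$\lambda_1\lesssim\operatorname{dist}(d',L(a))\lesssim|q_{a'}-q_a|+\omega.$$
Taylor's formula now gives $\langle\nabla F(q_a),\nu\rangle=O(\sigma/\lambda_1+\lambda_2)=o(1)$. Therefore $\partial F(q_a)=o(1)$. □

### A.5. Proof of Lemma 6

*Assertion (i).* Let $\mathbf b,\mathbf b'$ be the two tails. Since $a^*+x_a\in V_{k-1}(a,\mathbf b)$, the wall $\nu_a$ of the words $(a,\mathbf b)$ and $(a,\mathbf b')$ is the direction of
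$$P_{V_{k-1}(a,\mathbf b)^\perp}(\alpha\nu-\beta x_a),\tag{17}$$
a vector of norm $O(1)$.

By Lemma 5, these two words have central points at distance $O(|d-d'|+|\xi_d-\xi_{d'}|+\tau)$. The vector $r_a$ lies in $V_K(a,\mathbf b)$ and is orthogonal to $V_{k-1}(a,\mathbf b)$. Lemma 3(i) therefore gives the estimate. The equality holds because $r_a$ is orthogonal to $W_j$ and to $g_a=g+P'x_a$.

*Assertion (ii).* As in A.4, choose $\dim L_k$ points of $E\cap C_k$ whose projections on $L_k$ have determinant $\gtrsim1$ in modulus. Choose $a\in\mathcal A_0$ adjacent to their tails and to $\mathbf b,\mathbf b'$, with $\operatorname{dist}(x_a,L(a))\gtrsim1$.

By Proposition 2(iii), the central points supplied by Lemma 5 are images under $\Phi_a$, up to $O(\omega)$. Consequently,
$$L_k(a,\mathbf b)=\Phi_aL_k+O(\omega).$$
The difference of the central points associated with $d$ and $d'$ is thus at distance $\gtrsim|d-d'|\gg\omega$ from $L_k(a,\mathbf b)$. It has norm $o(1)$ and lies within $O(\omega)$ of $L(a)$.

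By Lemma 3(ii), $\nu_a$ is within $o(1)$ of $L(a)$. By (17) and (3), so is $\alpha\nu-\beta x_a$. So is $\Phi_a\nu$, because $\nu$ is within $o(1)$ of $L$. Subtracting gives
$$\beta+\alpha\langle y,\nu\rangle=o(1).$$
Hence $|\beta|\le\alpha+o(1)$, and $\alpha\ge1/2$. □

### A.6. The Lower Bound in Theorem 3

The notation here is independent of section 4. Take a sequence of dictionaries with unit columns, success probability at least $1/2$, and $M\le\tau^{-3/5}$. It suffices to show that $M\gtrsim\tau^{-3/5}$. We count pairs according to their angle, as in Córdoba's argument [3].

*Selection of words.* For a small constant $c$, the data within $cM^{-1/2}$ of some line $\mathbb Ra$ have probability at most $1/4$. So there is $\varrho\gtrsim M^{-1/2}$ such that the successful data with $\varrho\le|r_1|\le2\varrho$ have measure $\gtrsim1$. We use only these data, and put $w=\tau/\varrho\lesssim\tau^{7/10}$.

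For a word $(a,b)$, write
$$b=ha+\sigma e,\qquad e\perp a,\quad|e|=1,\quad\sigma=\sqrt{1-h^2}.$$
The direction of $r_1$ is within angle $2w$ of $e$. For a given $a$, the words whose $e$ lies in an arc of length $w$ therefore carry measure $\lesssim\varrho\tau$.

By pigeonholing and thinning, we retain $\gtrsim1/(\varrho\tau)$ words such that:

- $h$ has a constant sign, and $|h|+w\approx\eta$ for a common number $\eta$;
- for each $a$, the vectors $e$ are $10w$-separated and lie in an arc of length $\pi/4$;
- each remaining $a$ begins between $k$ and $2k$ words, where $k\gtrsim1/(M\tau)\gg1$ and $kw\lesssim1$.

Let $\lambda_a\gtrsim kw$ be the length of the arc spanned by the vectors $e$ of $a$. Let $\Delta_a$ be the simplex with vertices $0$, $a$ and one datum of each of the two extreme words. Since the columns have unit length, $\Delta_a\subset C_1(a)$. Its volume is $\gtrsim\varrho^2\lambda_a\gtrsim k\varrho\tau$.

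These simplices have disjoint interiors. Hence there are $\approx1/(k\varrho\tau)$ first letters, and half of them have $\lambda_a\lesssim kw$. For such a letter, half of the words $(a,b)$ have neighbors $(a,b_\pm)$ whose vectors $e_\pm$ lie on either side of $e$ at angles $\approx w$. We keep these words. Their number is $\approx1/(\varrho\tau)$.

*Two words with the same second letter.* Let $(a,b)$ and $(a',b)$ be kept words, and let $\varphi$ be the sine of the angle between their planes. We claim that
$$\eta\varphi\lesssim w.\tag{18}$$
We may assume that $\eta\gg w$.

Each of $b,b_\pm$ is selected for a unit residual in $a^\perp$ within $O(w)$ of $e$. Comparing correlations gives $\sigma_\pm=\sigma(1+O(w^2))$, and hence $h_\pm-h=O(\sigma w^2/\eta)$. With $t$ a suitably oriented unit normal to $a$ and $b$,
$$b_\pm-b=\sigma\big(\pm w_\pm t+O(w^2)\,e+O(w^2/\eta)\,a\big),\qquad w_\pm\approx w.$$

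Write $b=h'a'+\sigma'e'$ as above, and let $f=e'+O(w)$ be a unit residual of the word $(a',b)$. Since $e'=b+O(\eta)$, we have $\langle f,a\rangle=O(\eta)$. The two inequalities $\langle f,b_\pm-b\rangle\le0$ then give $\langle e',t\rangle=O(w)$. Finally,
$$|\langle a',t\rangle|=\sigma'\varphi,\qquad|\langle e',t\rangle|=|h'|\varphi,$$
which proves (18).

*Counting.* By the Cauchy–Schwarz inequality, there are $\gtrsim(\varrho\tau)^{-2}/M$ such triples $(a,a',b)$. Sort them into a first class $\varphi\le\Phi=k^{-1/2}$ and dyadic classes $\Phi/2<\varphi\le\Phi$ with $\Phi>k^{-1/2}$.

Fix a class and a letter $a$. All the simplices $\Delta_{a'}$ that occur lie within $O(\Phi+kw)$ of one plane. So there are $O((\Phi+kw)/(k\varrho\tau))$ choices of $a'$.

Given $a$ and $a'$, there are $O(\Phi^{-2})$ choices of $b$. This is clear in the first class. If $\eta\gtrsim1$, the other classes are empty, by (18) and $kw\lesssim1$. If $\eta\ll1$, then in the other classes
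$$|\langle a',t\rangle|\approx\Phi,\qquad\langle a',e\rangle=O(\eta)=O(w/\Phi).$$
Thus $e$ is within angle $O(w/\Phi^2)$ of one of the two unit vectors orthogonal to $a$ and $a'$. The separation of the vectors $e$ gives the stated count.

Summing over $a$ and over the logarithmically many classes, we obtain
$$\frac{1}{M(\varrho\tau)^2}\lesssim\frac{\sqrt k+k^2w}{(k\varrho\tau)^2},$$
and therefore
$$\frac1M\lesssim k^{-3/2}+w\lesssim(M\tau)^{3/2}+\tau^{7/10}.$$
Since $\tau^{7/10}\ll1/M$, it follows that $M\gtrsim\tau^{-3/5}$. □
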